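# The Floor of Ultra-marginal Feature Importance: Two Axioms Force Noise to Be Important

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature importance score meant for scientific inference should be able to dismiss noise. Ultra-marginal feature importance (UMFI) does so for Gaussian data, where it also satisfies an elimination axiom and invariance under redundant information. Its definition leaves the choice of preprocessing open. In this work, we ask how small the score of a continuous feature can be if these two axioms are to hold on all feature sets derived from the data. For explained variance, we prove that every continuous feature receives at least one quarter of the total, and that this constant is exact. For mutual information, we prove that every continuous feature receives all but $O(\log\log N)$ of the total in an $N$-class problem. For Gaussian data with total information $I_F$, the floor for a noise feature is $I_F-\log I_F-1+o(1)$. The information bounds for noise persist, with a logarithmic correction, when dependence is removed only approximately.

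## 1 INTRODUCTION

Feature importance is often used to decide which measurements are related to an outcome. Janssen, Guan and Robeva (2023) proposed three axioms for this task. Deleting a feature should not raise the score of another (*elimination*). Adding a function of existing features should change no score (*invariance under redundant information*, or IRI). A feature should have a positive score exactly when a directed path or a common ancestor links it to the response (*blood relation*).

Their method, UMFI, transforms the features into a representation $S$ that is independent of the feature of interest $X$, and then measures how much $X$ adds to $S$. For faithful Gaussian data, linear regression provides a representation for which all three axioms hold. Many other representations meet their definition of an optimal preprocessing, however, and they give different scores. We therefore ask:

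> If the preprocessing can be chosen freely for each feature set, what is the smallest score that elimination and IRI allow?

We call this value the *floor*. Blood relation requires a noise feature to have floor zero. We show that its floor is positive whenever the features predict the response at all. When the data are highly informative, it is nearly the largest score that any feature can receive. The reason is that one can engineer a feature $W$ which, together with $X$, keeps almost all of the information in the data, yet becomes almost useless once dependence on $X$ is removed.

Section 2 states the axioms for an arbitrary choice of preprocessing. Section 3 identifies the floor and proves the bounds. Section 4 gives examples, and Section 5 discusses limitations. Technical lemmas are proved in the Supplement.

### Related Work

Beyond their Gaussian theorem, Janssen et al. (2023) obtain IRI by selecting the same preprocessing for equivalent feature sets, elimination by chained optimal transport, and blood relation under further assumptions. We study what happens when one rule must provide the first two properties together. Our floor is a monotone envelope, an idea taken from the characterization of marginal contribution importance by Catav et al. (2021). The impossibility results of Harel et al. (2022) and Bilodeau et al. (2024) concern other axioms and do not involve dependence removal.

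For a *fixed* feature set, the best representation independent of $X$ has been studied as perfect privacy (Rassouli and Gündüz, 2021), as unique information (Gurushankar et al., 2022), and through functional representation lemmas (Li and El Gamal, 2018; Zamani et al., 2024). For squared loss it is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). The floor requires the worst case over all information subsets of the data. To our knowledge, this has not been determined before.

The closest qualitative results come from AI fairness. Locatello et al. (2019) use a gated binary feature to show that the Bayes predictor can depend on an attribute that is independent of the label. Theorem 3.2 uses a gate of the same kind. Lechner et al. (2021) show that deleting a feature can either raise or lower unfairness.

Our main construction adapts two further ideas. Lemma 3.3 is an entropy analogue of the counting bound for sets that contain a translate of every $L$-element set (Alon et al., 2009). The proof of Theorem 3.4(ii) combines Maurey's empirical method (see Rudelson and Vershynin, 2008) with chaining of mutual information (Asadi et al., 2018).

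## 2 AXIOMS FOR PREPROCESSING RULES

### 2.1 Background and Notation

Let $F$ be a finite set of real random variables, let $X\in F$ be the feature of interest, and let $Y$ be a real response. We write $\mathcal I(G)$ for the measurable functions of $G$, up to null sets. Logarithms are natural. The evaluation function $\nu$ is one of

$$\nu_I(S)=I(Y;S),\qquad \nu_2(S)=\operatorname{Var}(\mathbb E[Y\mid S]).$$

We assume $I(Y;F)<\infty$ in the first case and $\mathbb EY^2<\infty$ in the second. The theory of UMFI uses $\nu_I$, and its regression experiments estimate $\nu_2/\operatorname{Var}(Y)$.

A finite set $G\subset\mathcal I(F)$ is *admissible* if it contains $X$ and its conditional law given $X$ is almost surely atomless. **Throughout, we assume that $X$ is atomless and that $F$ is admissible.** This holds as soon as $X$ and one other feature have a joint density. After a probability integral transform, we may regard $X$ as uniform on $[0,1)$.

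A *coordinate* for $G$ is a uniform variable $R\in\mathcal I(G)$ such that $R\perp X$ and $G\subset\mathcal I(X,R)$. Every admissible $G$ has one: encode $G$ as a real number and apply its conditional distribution function given $X$.

The two evaluation functions can be treated together. Let $\tilde Y$ be a copy of $Y$ that is independent of everything else, and put

$$T_S=\frac{dP_{Y\mid S}}{dP_Y}(\tilde Y),\quad \Phi(t)=t\log t-t+1\qquad\text{for }\nu_I,$$

$$T_S=\mathbb E[Y\mid S]-\mathbb EY,\quad \Phi(t)=t^2\qquad\text{for }\nu_2.$$

In both cases,

$$\nu(S)=\mathbb E\,\Phi(T_S),\qquad T_S=\mathbb E[T_G\mid S,\tilde Y]\ \text{ whenever } S\perp Y\mid G. \tag{1}$$

By the chain rule for $\nu_I$, and by orthogonality for $\nu_2$,

$$S\perp S'\implies \nu(S)+\nu(S')\le\nu(S,S'). \tag{2}$$

### 2.2 Axioms

**Definition 1.** A preprocessing $S$ of $G$ is *optimal* if $S\in\mathcal I(G)$, $S\perp X$ and $\nu(S,X)=\nu(G)$. A *rule* assigns an optimal preprocessing $S^G$ to each admissible $G$. Its UMFI score for $X$ is

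$$U(G)=\nu(S^G,X)-\nu(S^G).$$

For $\nu_I$, this is the notion of optimality of Janssen et al. (2023). For $\nu_2$, it follows from theirs when $I(Y;F)<\infty$. Every coordinate is optimal in both senses. A rule may depend on the entire joint law, including the response.

We call a rule *coherent* if it satisfies two axioms among admissible sets.

1. **Elimination:** $U(G\setminus\{W\})\le U(G)$ for every other feature $W\in G$.
2. **IRI:** $U(G\cup\{W\})=U(G)$ for every $W\in\mathcal I(G)$.

Together, these are equivalent to

$$G'\subset\mathcal I(G)\implies U(G')\le U(G). \tag{3}$$

To obtain (3), add the members of $G'$ to $G$ and then delete the remaining features. All intermediate sets are admissible. The converse is immediate.

## 3 THE FLOOR OF ULTRA-MARGINAL FEATURE IMPORTANCE

**Definition 2.** For $\alpha\ge0$ and admissible $G$, let

$$m_\alpha(G)=\sup\{\nu(S):S\in\mathcal I(G),\ I(S;X)\le\alpha\},\qquad \Lambda_\alpha(G)=\sup_{G'}\,[\nu(G')-m_\alpha(G')],$$

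where $G'$ ranges over admissible subsets of $\mathcal I(G)$. We write $m=m_0$ and call $\Lambda=\Lambda_0$ the *floor*.

The parameter $\alpha$ covers imperfect preprocessing. Suppose that optimality is relaxed to $I(S^G;X)\le\alpha$ and $\nu(S^G,X)\ge\nu(G)-\beta$. Then (3) gives

$$U(F)\ge\Lambda_\alpha(F)-\beta. \tag{4}$$

**Theorem 3.1.** *Coherent rules exist, and the infimum of $U(F)$ over all of them is $\Lambda(F)$.*

*Proof.* The lower bound is (4) with $\alpha=\beta=0$. For the converse, fix $\theta\in(0,1)$. The score $(1-\theta)\Lambda+\theta\nu$ satisfies (3). To realize it by a rule, it suffices to find, for each $G$, a coordinate $R$ with

$$\nu(R)=(1-\theta)\,[\nu(G)-\Lambda(G)].$$

By definition, $0\le\nu(G)-\Lambda(G)\le m(G)$. If $m(G)=0$, any coordinate works. If $m(G)>0$, Lemma B.2 shows that $\nu(G)-\Lambda(G)>0$. The required value then lies in $(0,m(G))$, and Lemma B.1 provides the coordinate. Letting $\theta\to0$ completes the proof. ∎

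These scores depend on $X$ only through its $\sigma$-field. Requiring equal scores for duplicate features, as Janssen et al. also do, therefore leaves the floor unchanged.

### 3.1 A Quarter of the Explained Variance

By Lemma A.2, it suffices to prove our lower bounds for data in *split form*. This means that $X$ is in bijection with a pair $(A,K)$, and a coordinate $R$ for $F$ is in bijection with a pair $(B,\xi)$, where

$$A,B\text{ are finite-valued},\qquad K,\xi\text{ are uniform},\qquad (A,B,Y),\ K,\ \xi\text{ are independent}.$$

One can think of $A,B$ as leading digits and of $K,\xi$ as trailing digits.

**Theorem 3.2.** *Let $\Gamma=\tfrac12\nu(F)+\tfrac12\nu(X)-\mathbb E\,\Phi\big(\tfrac12T_F+\tfrac12T_X\big)$.*

*(i) For both evaluation functions, $\Lambda(F)\ge\nu(X)+\Gamma$. Moreover, $\Gamma>0$ whenever $\nu(F)>\nu(X)$.*

*(ii) For $\nu=\nu_2$,*

$$\Lambda(F)\ge\nu(X)+\tfrac14\,[\nu(F)-\nu(X)].$$

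*Equality holds if $\mathbb E[Y\mid F]-\mathbb E[Y\mid X]$ is independent of $X$, and in particular for Gaussian data.*

*Proof.* (i) Assume split form, so that $T_X=T_A$. Let $C$ be the first binary digit of $K$. Put $W=R$ if $C=1$, and $W=\xi$ if $C=0$. Then $W$ is uniform and independent of $X$, so $G=\{X,W\}$ is admissible. We have $T_G=CT_F+(1-C)T_X$, with $C$ independent of $(T_F,T_X)$. Hence

$$\nu(G)=\tfrac12\nu(F)+\tfrac12\nu(X).$$

Let $S\in\mathcal I(G)$ be independent of $X$. Then $S,A,C,\tilde Y$ are mutually independent, and (1) gives

$$T_{S,A}=\mathbb E\big[\tfrac12T_F+\tfrac12T_X\,\big|\,S,A,\tilde Y,C=1\big].$$

By (2) and Jensen's inequality,

$$\nu(S)+\nu(X)\le\nu(S,A)\le\mathbb E\,\Phi\big(\tfrac12T_F+\tfrac12T_X\big).$$

Thus $\nu(G)-m(G)\ge\nu(X)+\Gamma$. For general data, strict convexity of $\Phi$ shows that $\Gamma=0$ only if $T_F=T_X$.

(ii) Here $\Gamma=\frac14\mathbb E(T_F-T_X)^2=\frac14[\nu(F)-\nu(X)]$. If $S=T_F-T_X$ is independent of $X$, then $T_S=S$ and $T_F=T_X+T_S$. Lemma B.2(ii) gives

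$$\nu(F)-\Lambda(F)\ge\tfrac34\nu(S)=\tfrac34[\nu(F)-\nu(X)],$$

which is the reverse inequality. ∎

Consequently, if $\nu(F)>0$, every coherent rule gives $X$ a positive score. The blood relation axiom then fails on *every* such data distribution in which $X$ is not blood related to $Y$.

### 3.2 Almost All of the Mutual Information

For $\nu_I$, the quantity $\Gamma$ is a Jensen–Shannon divergence and is at most $\log2$. A larger bound needs a different feature. Encrypting the data with a key taken from $X$ does not help, because the preprocessing can decrypt it. We instead use $L$ keys and conceal which one was applied. Trying every key gives a list of $L$ candidates, which costs a predictor at most $\log L$. A representation that says much about many candidates must reveal the keys.

**Lemma 3.3.** *Let $Z,K_1,\dots,K_L$ be uniform on $\mathbb R/\mathbb Z$ and let $J$ be uniform on $\{1,\dots,L\}$, all independent. Put $K=(K_1,\dots,K_L)$ and $W=Z-K_J$. Suppose that $v$ is constant on each arc of a partition of the circle into at most $M$ arcs. Then every $S\in\mathcal I(K,W)$ satisfies*

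$$I(S;v(Z))\le\frac{\log(LM)+I(S;K)}{L}.$$

*Proof.* The variable $W$ is uniform and independent of $(K,J)$. The candidates $Z_l=W+K_l$ are therefore independent and uniform, and $Z_J=Z$. Let $\mathbf v=(v(Z_1),\dots,v(Z_L))$.

For fixed $K$, the vector $\mathbf v$ takes at most $LM$ values as $W$ travels around the circle. Since its entries are independent,

$$\sum_{l=1}^L I(S;v(Z_l))\le I(S;\mathbf v)\le I(S;K)+H(\mathbf v\mid K)\le I(S;K)+\log(LM).$$

Finally, $J$ is independent of $(S,\mathbf v)$, so

$$I(S;v(Z))\le I(S;v(Z_J),J)=\frac1L\sum_{l=1}^L I(S;v(Z_l)).\qquad ∎$$

**Theorem 3.4.** *Let $\nu=\nu_I$. Take $\alpha=0$ or, if $X\perp Y$, any $\alpha\ge0$.*

*(i) If $V\in\mathcal I(F)$ takes at most $M\ge2$ values and $g=\lceil\log M+\alpha\rceil$, then*

$$\Lambda_\alpha(F)\ge I(Y;V)-(1+1/g)\log g-1.$$

*(ii) If $Y$ takes at most $N\ge2$ values and $g=\lceil\log N+\alpha\rceil$, then*

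$$\Lambda_\alpha(F)\ge I(Y;F)-5\log g-6.$$

Part (ii) places no restriction on the number of features or on how they relate to $Y$. Both parts use the following construction.

> **Algorithm 1: Hiding a message among decoys**
>
> *Input:* data in split form and an integer $L\ge 1$.
>
> 1. By separating digits, identify $K$ with independent uniforms $K_1,\dots,K_L$, and $\xi$ with independent uniforms $\xi_1,\xi_2,\xi_3$.
> 2. Choose a message $V\in\mathcal I(A,B,\xi_1)$ with values in a finite ordered set. Let $p_A$ be its conditional mass function given $A$.
> 3. Set $Z=\sum_{v<V}p_A(v)+\xi_2\,p_A(V)$ and $J=\lceil L\xi_3\rceil$.
> 4. **Return** $W=Z-K_J \bmod 1$.

*Proof of Theorem 3.4.* Assume split form. Conditionally on $A$, the variables $Z,K_1,\dots,K_L,J$ satisfy the hypotheses of Lemma 3.3, and $V$ is a nondecreasing step function of $Z$. In particular, $W$ is uniform and independent of $X$, so $G=\{X,W\}$ is admissible. Since $(G,J)$ determines $(A,V)$,

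$$I(Y;G)\ge I(Y;G,J)-\log L\ge I(Y;A,V)-\log L. \tag{5}$$

Fix $S\in\mathcal I(G)$ with $I(S;X)\le\alpha$. The hypothesis on $\alpha$ ensures that $A$ is independent of $S$ or of $Y$. The chain rule therefore gives

$$I(Y;S)\le I(Y;S\mid A),\qquad I(S;K\mid A)\le\alpha. \tag{6}$$

(i) By Lemma A.2, we may take the given $V$ to be a function of $(A,B)$. Use it as the message, with $L=g$. Then $S$ is a function of $(A,V,K,\xi)$, so $S\perp Y\mid(A,V)$. By (6), data processing and Lemma 3.3,

$$I(Y;S)\le I(V;S\mid A)\le\frac{\log(gM)+\alpha}{g}\le1+\frac{\log g}{g}.$$

Subtracting this from (5) proves (i).

(ii) A message that retains $I(Y;F)$ may need far more than $N$ values, so (i) does not suffice. We order the message so that Lemma 3.3 applies at many resolutions at once.

*Step 1: the message.* Put $k=3g$ and $L=32g^5$. Let $\pi=P_{Y\mid A,B}$, which equals $P_{Y\mid F}$ in split form. Use $\xi_1$ to draw $Y_1,\dots,Y_{2^k}$ independently from $\pi$, given $(A,B)$. Take

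$$V=(Y_1,\dots,Y_{2^k},B),$$

ordered lexicographically. By (5),

$$I(Y;G)\ge I(Y;F)-5\log g-\log32. \tag{7}$$

Given $A$, the prefix $Y^j=(Y_1,\dots,Y_j)$ is a step function of $Z$ with at most $N^j$ arcs. Lemma 3.3 and (6) yield, for every $j\le2^k$,

$$I(S;Y^j\mid A)\le\frac{j\log N+\log L+\alpha}{L}\le j\eta,\qquad \eta:=\frac{g+\log L}{L}. \tag{8}$$

*Step 2: a telescoping sum.* Let

$$\delta=\mathbb E\,\mathrm{TV}(P_{Y\mid S,A},P_{Y\mid A}),\qquad \mathcal E=\{y:P_{Y\mid S,A}(y)>P_{Y\mid A}(y)\}.$$

The set $\mathcal E$ is a function of $(S,A)$, and hence of $F$. Thus $\delta=\mathbb E[(\pi-P_{Y\mid A})(\mathcal E)]$. Writing $\hat\pi_j$ for the empirical law of $Y^j$, we decompose

$$\pi-P_{Y\mid A}=(\hat\pi_1-P_{Y\mid A})+\sum_{i=0}^{k-1}(\hat\pi_{2^{i+1}}-\hat\pi_{2^i})+(\pi-\hat\pi_{2^k}).$$

We use the following case of Xu and Raginsky (2017, Lemma 1). If $f(s,O)$ is centered and $\mathbb Ee^{\lambda f(s,O)}\le e^{\lambda^2\sigma^2/2}$ for every fixed $s$ and every real $\lambda$, then

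$$\mathbb Ef(S,O)\le\sqrt{2\sigma^2I(S;O)}.$$

Condition on $A$ and fix a set $\mathcal E_0$. By Hoeffding's lemma, $(\hat\pi_1-P_{Y\mid A})(\mathcal E_0)$ meets the hypothesis with $\sigma^2=1/4$. Also,

$$(\hat\pi_{2j}-\hat\pi_j)(\mathcal E_0)=\frac1{2j}\sum_{l=1}^j\big(1_{\mathcal E_0}(Y_{j+l})-1_{\mathcal E_0}(Y_l)\big).$$

Given $(A,B)$, this is a centered sum of $2j$ independent terms, each with range at most $1/(2j)$. It meets the hypothesis with $\sigma^2=1/(8j)$, and still does after averaging over $B$.

Apply the inequality conditionally on $A$, and then use Jensen's inequality and (8). Each of the first $k+1$ terms in the decomposition contributes at most $\sqrt{\eta/2}$ to $\delta$. The last contributes at most

$$\mathbb E\,\mathrm{TV}(\pi,\hat\pi_{2^k})\le\tfrac12\,\mathbb E\sum_y\sqrt{\pi(y)/2^k}\le\tfrac12\sqrt{N/2^k}.$$

*Step 3: constants.* Since $\log L\le5g$, we have $\eta\le3/(16g^4)$. Since $N\le e^g$,

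$$\delta\log N\le g(3g+1)\sqrt{\frac{3}{32g^4}}+\frac g2\Big(\frac e8\Big)^{g/2}\le1.23+0.35.$$

For laws $p,q$ on $N$ points, Fano's inequality applied to a maximal coupling gives $H(p)-H(q)\le\mathrm{TV}(p,q)\log N+\log2$. Hence

$$I(Y;S)\le I(Y;S\mid A)\le\delta\log N+\log2<2.3.$$

Subtracting this from (7), and using $\log32+2.3<6$, proves (ii). ∎

By (4), imperfect preprocessing offers little relief to a noise feature. For fixed $\beta$, the leakage $\alpha$ can be any fixed power of $\log N$, and the score still stays within $O(\log\log N)$ of the total.

### 3.3 Sharpness

**Theorem 3.5.** *Let $\nu=\nu_I$ and $I_F=I(Y;F)$. Suppose that $(F,Y)$ is jointly Gaussian, or that $Y$ is a function of $F$ and is uniform on a finite set. Then, as $I_F\to\infty$,*

$$\Lambda(F)\ge I_F-\log I_F-1-o(1).$$

*If also $X\perp Y$, then*

$$\Lambda(F)=I_F-\log I_F-1+o(1).$$

*The error terms are uniform over all such data.*

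*Proof.* *Lower bound.* In the finite case, apply Theorem 3.4(i) with $V=Y$.

In the Gaussian case, standardize $Y$ and put $S=\mathbb E[Y\mid F]$. Then $Y-S$ has standard deviation $\sigma=e^{-I_F}$. Let $V$ be the point of $(\sigma/I_F)\mathbb Z\cap[-I_F,I_F]$ nearest to $S$. We can take $\log M=I_F+O(\log I_F)$, and

$$|S-V|\le\sigma/I_F+(|S|-I_F)_+.$$

Since $\operatorname{Var}(S)\le1$, the last term has second moment $O(e^{-I_F^2/2})$. Therefore $\mathbb E(Y-V)^2=\sigma^2(1+o(1))$. The Gaussian maximum entropy bound gives

$$I(Y;V)\ge-\tfrac12\log\mathbb E(Y-V)^2=I_F-o(1),$$

and Theorem 3.4(i) applies.

*Upper bound.* Let $S=Y$ in the finite case and $S=\mathbb E[Y\mid F]$ in the Gaussian case. Then $I(Y;S)=I_F$. Also $S\perp X$, which in the Gaussian case follows from $\operatorname{Cov}(S,X)=\operatorname{Cov}(Y,X)=0$.

Put $P=P_{S,Y}$, $P_0=P_S\otimes P_Y$ and $\iota=\log(dP/dP_0)$. Under $P$, the variable $\iota$ has mean $I_F$ and variance at most $1$. Indeed, it is constant in the finite case. In the Gaussian case it equals $I_F+\frac12Y^2-\frac12(Y-S)^2/\sigma^2$, whose variance is $1-\sigma^2$.

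Assume $I_F>4$, and let $\mathcal E=\{\iota>I_F-\sqrt{I_F}\}$. Chebyshev's inequality and a change of measure give

$$P(\mathcal E)\ge a:=1-1/I_F,\qquad P_0(\mathcal E)\le e^{-I_F+\sqrt{I_F}}.$$

Let $Q$ be any law, and put $q=Q(\mathcal E)$ and $b=I_F-2\sqrt{I_F}$. Data processing, and the Donsker–Varadhan inequality with test function $b1_{\mathcal E}$, give respectively

$$D(P\|Q)\ge a\log(1/q)-h(1/I_F),\qquad D(Q\|P_0)\ge bq-e^{-\sqrt{I_F}},$$

where $h$ is the binary entropy. Finally,

$$\inf_{q>0}\,[a\log(1/q)+bq]=a\log(b/a)+a=\log I_F+1-o(1).$$

Lemma B.2(i) now shows that $I_F-\Lambda(F)\ge\log I_F+1-o(1)$. ∎

In the finite case $I_F=\log N$, so the order $\log\log N$ in Theorem 3.4(ii) is optimal. In both cases no score exceeds $I_F$. Coherent rules therefore place the scores of all continuous features, causes and noise alike, in a window of width $\log I_F+1+o(1)$.

## 4 EXAMPLES

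### 4.1 Linear Regression

The correlation experiment of Janssen et al. (2023) has independent standard Gaussians $X_1,X_2,X_4$, a noisy copy $X_3$ of $X_1$, and response $Y=X_1+X_2$. On the population $R^2$ scale, regression preprocessing gives $X_1$ the score $1/2$ and $X_4$ the score $0$. By Theorem 3.2, their floors are exactly $5/8$ and $1/4$. Neither regression score can come from a coherent rule.

For $X_4$, the obstruction is the feature

$$W=\begin{cases}(X_1+X_2)/\sqrt2,&X_4>0,\\ (X_1-X_2)/\sqrt2,&X_4\le0.\end{cases}$$

The pair $(X_4,W)$ explains half of the variance. By the argument of Theorem 3.2, any function of the pair that is independent of $X_4$ explains at most a quarter. Thus $X_4$ scores at least $1/4$ in $\{X_4,W\}$, and (3) carries this score back to $F$. The pair is not jointly Gaussian with $Y$, so the Gaussian theorem of Janssen et al. does not cover it.

### 4.2 Classification

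Suppose that the features determine one of $1000$ equally likely classes, so that $I_F\approx6.91$. Theorem 3.4(i) with $g=7$ gives $\Lambda(F)>3.68$. A continuous noise feature must receive more than half of the total information.

## 5 CONCLUSION

In this study, we characterized the smallest UMFI score that is compatible with elimination and IRI. For Gaussian noise, it is one quarter of the explained variance, or all but $\log I_F+1+o(1)$ of the mutual information. The three axioms are compatible with each other, since the score $I(X;Y)$ satisfies them for faithful data. The conflict arises when they are combined with information-preserving dependence removal.

Our results have several limitations. First, they concern continuous features. For a discrete feature, the information score is at most $H(X)$. Second, the feature built by Algorithm 1 is irregular. IRI as stated permits it, but a version restricted to simple transformations might not. Third, the constant $5$ in Theorem 3.4(ii) is not known to be sharp, and that bound is informative only for very large $N$.

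In future work, it would be interesting to decide whether $I_F-\Lambda(F)=O(\log(2+I_F))$ for every response, and to determine which restricted forms of IRI allow noise to keep a score of zero.

# Supplement

## A Approximation of evaluation functions

Let $\mathcal T$ be the class of random variables dominated by $T_F$ in convex order. It is closed under conditional expectations and averages.

**Lemma A.1 (Continuity).** *Uniformly over $T,T'\in\mathcal T$, we have $|\mathbb E\Phi(T)-\mathbb E\Phi(T')|\to0$ as $\mathbb E|T-T'|\to0$.*

*Proof.* Write $\Phi=\min(\Phi,c)+(\Phi-c)_+$. The first term is bounded and uniformly continuous. The second is convex, so its expectation on $\mathcal T$ is at most $\mathbb E(\Phi(T_F)-c)_+$. This tends to zero as $c\to\infty$. ∎

**Lemma A.2 (Reduction to split form).** *There are responses $Y_n$, with each $(F,Y_n)$ in split form, such that:*

*(i) the values of $\nu(F)$, $\nu(X)$, $\Gamma$ and $\Lambda_\alpha(F)$ for $Y_n$ converge to those for $Y$;*

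*(ii) if $X\perp Y$, then $X\perp Y_n$;*

*(iii) for each $M$-valued $V\in\mathcal I(F)$, there are $M$-valued functions $V_n$ of $(A,B)$ with $I(Y_n;V_n)\to I(Y;V)$.*

*Proof.* Fix a coordinate $R$ for $F$. Let $A$ and $B$ be the first $n$ binary digits of $X$ and $R$, and put $K=2^nX\bmod1$ and $\xi=2^nR\bmod1$. Given $F$, draw $Y_n$ from $P_{Y\mid A,B}$. This is split form, and $(A,B,Y_n)$ has the same law as $(A,B,Y)$, which gives (ii).

For the response $Y_n$, the variable $T_S$ becomes $\mathbb E[T_{A,B}\mid S,\tilde Y]$. Its $L^1$ distance from $T_S$ is at most $\mathbb E|T_{A,B}-T_F|$, which tends to zero by martingale convergence. By Lemma A.1, $\Gamma$ converges, and the evaluation functions converge uniformly on $\mathcal I(F)$. Neither admissibility nor the constraint $I(S;X)\le\alpha$ involves the response, so (i) follows.

For (iii), let $V_n$ be a most likely value of $V$ given $(A,B)$. Then $P(V_n\ne V)\to0$, and Fano's inequality gives $I(Y_n;V_n)=I(Y;V_n)\to I(Y;V)$. ∎

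## B Constructing optimal preprocessings

**Lemma B.1 (Values attained by coordinates).** *Let $G$ be admissible.*

*(i) If $S\perp X$ and $S\perp Y\mid G$, then for every $\varepsilon>0$ there is a coordinate $R'$ for $G$ with $\nu(R')\ge\nu(S)-\varepsilon$. In particular, $m(G)\ge\nu(S)$, even if $S$ is randomized.*

*(ii) Every number in $(0,m(G))$ equals $\nu(R')$ for some coordinate $R'$.*

*Proof.* (i) By martingale convergence and Lemma A.1, we may assume that $S$ is finite-valued. Fix a coordinate $R$, let $B_n$ be its first $n$ digits, and put $\kappa(s\mid x,r)=P(S=s\mid X=x,R=r)$.

For each $x$, divide each dyadic interval $\mathcal J$ of length $2^{-n}$ into consecutive subintervals, labelled by $s$, of lengths $\int_{\mathcal J}\kappa(s\mid x,r)\,dr$. Let $S_n$ be the label of the subinterval that contains $R$.

Then $(X,B_n,S_n)$ and $(X,B_n,S)$ have the same law. So do $\mathbb E[T_{X,B_n}\mid S_n,\tilde Y]$ and $\mathbb E[T_{X,B_n}\mid S,\tilde Y]$. These are within $\mathbb E|T_G-T_{X,B_n}|\to0$ of $T_{S_n}$ and $T_S$ in $L^1$, respectively. Lemma A.1 gives $\nu(S_n)\to\nu(S)$.

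For each $x$, rearrange the subintervals by translation, in order of their labels. This measure-preserving bijection sends $R$ to another coordinate $R'$. Since $S\perp X$, the total length with label $s$ is $P(S=s)$ for almost every $x$. Thus $S_n$ is a function of $R'$, and $\nu(R')\ge\nu(S_n)$.

(ii) By (i), we can choose a coordinate $R$ for which $\nu(R)$ exceeds the desired number. For every $t\ge0$, the variable $R_t=R+tX\bmod1$ is also a coordinate. Write $T_G=\tau(X,R,\tilde Y)$, with $\tau$ periodic in its second argument. Then $T_{R_t}=\tau_t(R_t,\tilde Y)$, where

$$\tau_t(s,y)=\int_0^1\tau(x,s-tx,y)\,dx.$$

Each map $\tau\mapsto\tau_t$ is an $L^1$ contraction. For $\tau(x,r,y)=a(x)e^{2\pi ijr}b(y)$, with $a,b$ bounded and $j\in\mathbb Z$,

$$\tau_t(s,y)=e^{2\pi ijs}\,b(y)\int_0^1a(x)e^{-2\pi ijtx}\,dx.$$

This is continuous in $t$. By the Riemann–Lebesgue lemma, it tends to $\iint\tau\,dx\,dr$ as $t\to\infty$. Such products span a dense subspace of $L^1$, so both conclusions hold in $L^1$ for our $\tau$.

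The limit is the constant $T_\emptyset$, at which $\Phi$ vanishes. By Lemma A.1, $\nu(R_t)$ is continuous in $t$ and tends to zero. The intermediate value theorem completes the proof. ∎

**Lemma B.2 (Resampling).** *Let $G$ be admissible, and let $S\in\mathcal I(G)$ be independent of $X$.*

*(i) For $\nu_I$, with $P=P_{S,Y}$ and $P_0=P_S\otimes P_Y$,*

$$\nu(G)-\Lambda(G)\ge\inf_Q\,[D(P\|Q)+D(Q\|P_0)]\ge\mathrm{TV}(P,P_0)^2.$$

*(ii) For $\nu_2$, we have $\nu(G)-\Lambda(G)\ge\frac12\nu(S)$. If $T_G=T_X+T_S$, the constant improves to $\frac34$.*

*Proof.* Let $G'\subset\mathcal I(G)$ be admissible. Draw $S'$ from $P_{S\mid G'}$, conditionally independently of $(G,Y)$ given $G'$. The pairs $(S',G')$ and $(S,G')$ have the same law, so $S'\perp X$. Lemma B.1(i) gives $m(G')\ge\nu(S')$. It therefore suffices to bound

$$\nu(G)-\nu(G')+\nu(S') \tag{9}$$

from below, uniformly in $G'$.

(i) Put $Q=P_{S',Y}$. Then $\nu(S')=D(Q\|P_0)$, and data processing gives

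$$D(P\|Q)\le I(S;Y\mid G')\le I(G;Y\mid G')=\nu(G)-\nu(G').$$

This proves the first inequality. The second follows from Pinsker's inequality and the triangle inequality.

(ii) Write $T_S=f(S)$ and $\Delta=T_G-T_{G'}$, so that $\nu(G)-\nu(G')=\mathbb E\Delta^2$. We have

$$\mathbb E[f(S')T_{S'}]=\mathbb E[f(S')T_{G'}]=\mathbb E[T_ST_{G'}]=\nu(S)-\mathbb E[T_S\Delta].$$

Expanding $\mathbb E\big(T_{S'}-\frac12f(S')\big)^2\ge0$ shows that (9) is at least

$$\tfrac34\nu(S)+\mathbb E\Delta^2-\mathbb E[T_S\Delta].$$

Completing the square bounds this below by $\frac12\nu(S)$. If $T_G=T_X+T_S$, then $\mathbb E[T_S\Delta]=\mathbb E\Delta^2$, because $\Delta$ is orthogonal to both $T_X$ and $T_{G'}$. The bound is then $\frac34\nu(S)$. ∎
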